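# Converse Conditions for Sparse Recovery from Motion-Corrupted Fourier Segments at Finite SNR, and the Gain from One Round of Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a $k$-sparse signal in $\mathbb C^n$, with $n$ a power of two, from $B$ segments of $s$ Fourier samples each. The signal undergoes an unknown cyclic translation between segments, and the samples carry Gaussian noise of fixed variance. We ask whether segments that are individually too short can be pooled, as they can for Gaussian sensing matrices. For worst-case signals, we show that if $s\le k/\mathrm{polylog}(k)$ and $Bs\le k^{13/12-\epsilon}$, then no sampling pattern chosen in advance allows asymptotically lower distortion than the all-zero estimate. Hence, for $B\le k^{1/12-\epsilon}$, such patterns need $kB$ samples, up to factors polylogarithmic in $n$. For random sampling with any density, the same lower bound holds for every $B$ polynomial in $k$. In contrast, one round of feedback allows polynomial-time recovery, up to a global translation and to any fixed distortion, from $O(k\log^2k\log n+B\log n)$ samples.**

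## I. Introduction

Suppose that $\mathbf x\in\mathbb C^n$ has at most $k$ non-zero entries and is observed as $\mathbf y=\mathbf A\mathbf x+\mathbf n$. In this model, Gaussian matrices and random partial Fourier matrices need the same number of rows, up to logarithmic factors [2]–[4].

Akçakaya and Tarokh [1] studied the more general model

$$\mathbf y=\mathbf A\big(\mathcal T(\mathbf x,\boldsymbol\theta)\big)+\mathbf n, \tag{1}$$

in which $\boldsymbol\theta$ is unknown. One of their examples is magnetic resonance imaging (MRI) of a moving subject. There, $\mathcal T$ stacks $B$ displaced copies of $\mathbf x$, one for each segment of the scan. For Gaussian $\mathbf A$ and fixed $B$, they showed that estimating $\boldsymbol\theta$ leaves the order of the sufficient number of measurements unchanged. They left partial Fourier matrices open.

In their simulation, the motion is found by first reconstructing each segment separately. This suggests a question: *if no segment is long enough to be decoded alone, can the segments be decoded together?* We study this question for translations, under the finite-SNR distortion criterion of [1]. The table gives the total number of samples, with $\tilde\Theta$ hiding factors polylogarithmic in $n$.

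| Sensing rows | Total samples | Range |
|---|---|---|
| Gaussian (by the argument of [1]) | $O(k\log(en/k)+B\log n)$ | all $B$ |
| Fourier, best non-adaptive pattern | $\tilde\Theta(kB)$ | $B\le k^{1/12-\epsilon}$ |
| Fourier, random with the best density | $\tilde\Theta(kB)$ | $B\le k^{O(1)}$ |
| Fourier, one round of feedback | $O(k\log^2k\log n+B\log n)$ | $B\ge2$ |

The closest earlier model is that of Klug et al. [5], who also consider randomly sampled Fourier segments with unknown cyclic shifts. They give conditions for motion estimation when the signal is drawn from a known Gaussian random subspace. Ohlsson et al. [6] recover a single shift from a few Fourier coefficients, and Fisher information bounds for motion correction are given in [7]. Sparse multi-reference alignment [8], [9] concerns shifted copies that are observed in full. We are not aware of a published converse for the present model that grows with $B$.

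The difficulty in proving a converse is that exact ambiguities are scarce. By the Helly property of cyclic groups [10, Cor. 2.3], two spectra that agree up to translation on every *pair* of frequencies agree up to translation everywhere. We show that this local-to-global principle fails at finite SNR. We construct signals that are far from being translates of one another, yet cannot be told apart by a segment that sees about $\log k/\log\log k$ of their spectral components.

The construction uses Dirac combs, the usual hard instances for Fourier sampling [2]. It also uses the matching of translation-invariant moments, as in the lower bounds of [11]. The new step is to place the combs at fractions with distinct prime denominators, taken modulo a power of two. Burgess's character sum bound [12] then shows that these positions evade any given sampling pattern in the stated range. Our feedback scheme combines navigator measurements [13] with importance sampling, which was used for a different adaptive Fourier problem in [14].

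Section II gives the model and the results. Section III proves the two converses, Section IV analyzes the feedback scheme, and Section V concludes.

## II. Measurement Model and Main Results

### A. Application: Segmented Fourier Acquisitions

Let $n$ be a power of two, and write $e(u)=e^{2\pi iu}$. Logarithms are natural. Signals are indexed by $\mathbb Z_n$ and satisfy $\|\mathbf x\|_0\le k$ and $\|\mathbf x\|_2=1$. The spectrum is

$$X(\omega)=\sum_{u\in\mathbb Z_n}x_u\,e(-\omega u/n).$$

Thus $|X(\omega)|^2$ has mean $1$ over $\omega$ and is at most $k$.

Let $T_\theta$ denote cyclic translation by $\theta\in\mathbb Z_n$. Segment $b\in\{1,\dots,B\}$ measures $T_{\theta_b}\mathbf x$ at $s$ frequencies, with repetitions allowed:

$$y_{b,i}=e(-\omega_{b,i}\theta_b/n)\,X(\omega_{b,i})+n_{b,i},\qquad 1\le i\le s. \tag{2}$$

The noise variables are independent $\mathcal N_C(0,\sigma^2)$, and the total number of samples is $m=Bs$. As in [1], the first segment is a motion-free reference, so $\theta_1=0$. Eq. (2) is the instance of Eq. (1) in which $\mathbf A$ is block diagonal with partial Fourier blocks.

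We do not penalize a global translation, which only strengthens the converses. Define

$$d(\mathbf x,\hat{\mathbf x})=\min_{\theta}\|\mathbf x-T_\theta\hat{\mathbf x}\|_2^2,\qquad p_{err}=\sup_{\mathbf x,\boldsymbol\theta}\ \mathbb P\big(d(\mathbf x,\hat{\mathbf x})\ge D\big).$$

The probability is over the noise and any randomness in the scheme. Throughout, $\sigma>0$ and $D\in(0,1)$ are fixed, $k\to\infty$, and $n\ge k$, $s$, $B$ are functions of $k$. Note that the all-zero estimate has distortion $1$.

### B. Assumptions on the Sampling Pattern

The decoder always knows the frequencies. We consider three ways of choosing them.

*Non-adaptive:* The frequencies have an arbitrary joint distribution, independent of the signal, the motion and the noise. This includes deterministic patterns, and patterns that repeat fixed navigator frequencies in every segment.

*Random with density $\nu$:* The frequencies are drawn independently from a distribution $\nu$ on $\mathbb Z_n$. Alternatively, a fixed list of $m$ frequencies with empirical distribution $\nu$ is acquired in uniformly random order.

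*One round of feedback:* The first $\lfloor B/2\rfloor$ segments are non-adaptive. All remaining frequencies are then chosen at once, using the data from those segments.

### C. Main Results

*Theorem 1:* Fix $0<\epsilon<1/12$, and suppose that

$$s\le k/(\log k)^{33/\epsilon}\qquad\text{and}\qquad Bs\le k^{13/12-\epsilon}.$$

Then $p_{err}\to1$ for every non-adaptive pattern and every decoder.

*Theorem 2:* Suppose that

$$s\le k/\log^5k\qquad\text{and}\qquad B\le (k/s)^{\log k/(30\log\log k)}.$$

Then $p_{err}\to1$ for random sampling with any density and every decoder.

*Theorem 3:* There is a constant $C=C(\sigma,D)$ with the following property. If $B\ge2$,

$$s\ge C\log n\qquad\text{and}\qquad Bs\ge Ck\log^2k\log n,$$

then a scheme with one round of feedback and a polynomial-time decoder achieves $p_{err}\to0$.

The proofs are in Sections III-B, III-C and IV-B. Both converses hold even if $\theta_2,\dots,\theta_B$ are independent and uniform rather than worst-case.

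For $B\le k^{1/12-\epsilon}$, the second condition of Theorem 1 follows from the first, so $m>kB/(\log k)^{33/\epsilon}$ is necessary. For $B\le k^\beta$ with fixed $\beta\ge1$, Theorem 2 shows that random sampling needs $m>kB/(\log k)^{30\beta}$. It also shows that random segments of length $k^{1-\epsilon}$ are needed in superpolynomial number.

### D. Two Benchmarks

The remaining upper bounds in the table follow from known arguments.

*Lemma 4:* ([3]; [4, Thm. 6.12]) There are absolute constants $C_0,C_1$ such that the following holds. Draw $m_0=\lceil C_0k\log^2k\log n\rceil$ frequencies independently and uniformly, and let $\mathbf F$ map a signal to its spectrum at these frequencies. With probability $1-o(1)$, all $2k$-sparse $\mathbf v$ satisfy

$$\tfrac34\|\mathbf v\|_2^2\le\|\mathbf F\mathbf v\|_2^2/m_0\le\tfrac54\|\mathbf v\|_2^2.$$

On this event, if $\mathbf x$ is $k$-sparse and $\|\mathbf y-\mathbf F\mathbf x\|_2^2\le m_0\eta$, then $\ell_1$ minimization under this residual constraint has squared error at most $C_1\eta$.

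*One long segment.* If $s\ge m_0$, the reference segment alone suffices. Let $\mathbf v$ be the error of least squares over $k$-sparse vectors. Then

$$\tfrac34m_0\|\mathbf v\|_2^2\le\|\mathbf F\mathbf v\|_2^2\le2\sqrt{2k}\,\|\mathbf F^*\mathbf n\|_\infty\|\mathbf v\|_2 .$$

With probability $1-o(1)$ we have $\|\mathbf F^*\mathbf n\|_\infty^2\le2\sigma^2m_0\log n$, and hence $\|\mathbf v\|_2\to0$.

*Gaussian rows.* Replace the Fourier rows in Eq. (2) by independent $\mathcal N_C(\mathbf 0,\mathbf I)$ rows. Following [1], minimize the residual over $Q\times\mathbb Z_n^B$, where $Q$ covers the signals with squared radius $D/2$ and $\log|Q|=O(k\log(en/k))$.

For each candidate, the residual entries are independent centered Gaussians. Their variances are at most $\sigma^2+D/2$ for the nearest point of $Q$ with the true motion. They are at least $\sigma^2+D$ for every candidate of distortion at least $D$. Chi-square tail bounds and a union bound show that $m=O(k\log(en/k)+B\log n)$ suffices.

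## III. Hard Signals and Proofs of the Converses

### A. Combs with Prime Denominators

Let $q$ be the largest power of two not exceeding $k$, so that $q$ divides $n$ and $q>k/2$. Let $r=\lceil\log^2k\rceil$. Fix distinct primes $p_1,\dots,p_r\in[r^2,2r^2]$, which exist for large $k$.

The construction depends on an odd residue $a$ modulo $q$ and on odd integers $c_1,\dots,c_r\in[1,L]$, where $L\le\sqrt k$. We call these parameters *admissible* if $p_j\nmid c_j$ for all $j$. Set

$$\omega_j=a\,c_j\,p_j^{-1}\pmod q. \tag{3}$$

*Lemma 5:* Let the parameters be admissible, and let $S\subseteq\{1,\dots,r\}$ have size at most $t$. Suppose that $\mathbf v\in\mathbb Z^S$ satisfies

$$\sum_{j\in S}v_j\omega_j\equiv0\pmod q\qquad\text{and}\qquad\|\mathbf v\|_1<\frac{q}{L(2r^2)^t}.$$

Then $p_j\mid v_j$ for every $j\in S$.

*Proof:* Let $P=\prod_{j\in S}p_j\le(2r^2)^t$. Multiplying the congruence by $a^{-1}P$ shows that $q$ divides the integer $\sum_jv_jc_jP/p_j$. This integer has absolute value less than $q$, so it is zero. Reducing it modulo $p_j$ gives $p_j\mid v_jc_jP/p_j$, and hence $p_j\mid v_j$. ∎

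Applying the lemma to $\mathbf v=(1,-1)$ shows that the $\omega_j$ are distinct for large $k$.

Let $H=(n/q)\mathbb Z_n$, a subgroup of size $q$. Let $\mathbf u_j$ be supported on $H$, with value $q^{-1/2}e(\omega_ju/q)$ at position $un/q$. These vectors are orthonormal. For $\mathbf f\in\prod_j\mathbb Z_{p_j}$, define

$$\mathbf x_{\mathbf f}=\frac1{\sqrt r}\sum_{j=1}^re(f_j/p_j)\,\mathbf u_j. \tag{4}$$

This is a $k$-sparse unit vector. Its spectrum equals $\sqrt{q/r}\,e(f_j/p_j)$ on the *comb* $\{\omega:\omega\equiv\omega_j\bmod q\}$, and vanishes off the $r$ combs.

By Lemma 5, translation-invariant monomials of low degree that involve few combs do not depend on $\mathbf f$. The next lemma shows that the noise hides the contributions of higher degree.

*Lemma 6:* Fix a sampling pattern and admissible parameters. Suppose that, for some $t,M\ge1$:

1. The first segment meets no comb.
2. Each segment meets at most $t$ combs and has at most $M$ samples on them.
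3. $q\ge\sqrt{kM}\,L\,(2r^2)^t\log^4k$ and $B\le\exp(\log^2k)$.

Let $\mathbf f,\theta_2,\dots,\theta_B$ be independent and uniform. Then every decoder satisfies $\mathbb P(d(\mathbf x_{\mathbf f},\hat{\mathbf x})<D)=o(1)$, at a rate depending only on $k$, $\sigma$ and $D$.

*Proof:* We first show that the law of the data is almost independent of $\mathbf f$. Fix a segment $b\ge2$, and let $S$ index the combs that it meets. For $\boldsymbol\alpha\in\mathbb R^S$, let $G_{\boldsymbol\alpha}$ be the density of its data when the samples on comb $j$ have mean $\sqrt{q/r}\,e^{i\alpha_j}$ and all other samples have mean zero. In real coordinates,

$$G_{\boldsymbol\alpha}(\mathbf y)=(\pi\sigma^2)^{-s}\exp\Big(-\sigma^{-2}\sum_{l=1}^{2s}\big(y_l-\mu_l(\boldsymbol\alpha)\big)^2\Big).$$

Each sample on comb $j$ contributes the two means $\sqrt{q/r}\cos\alpha_j$ and $\sqrt{q/r}\sin\alpha_j$. This expression is entire and $2\pi$-periodic in each $\alpha_j$. For complex $\boldsymbol\alpha$,

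$$\|G_{\boldsymbol\alpha}\|_{L^1}=\exp\big(\|\operatorname{Im}\boldsymbol\mu(\boldsymbol\alpha)\|_2^2/\sigma^2\big).$$

Put $h=\sigma/(2\sqrt{kM})$, which is at most $1$ for large $k$. Recall that $(\operatorname{Im}\cos z)^2+(\operatorname{Im}\sin z)^2=\sinh^2(\operatorname{Im}z)$. Hence, if $|\operatorname{Im}\alpha_j|\le h$ for all $j$,

$$\|\operatorname{Im}\boldsymbol\mu\|_2^2\le Mk\sinh^2h\le4Mkh^2=\sigma^2,$$

and so $\|G_{\boldsymbol\alpha}\|_{L^1}\le3$.

Expand $G_{\boldsymbol\alpha}=\sum_{\mathbf v\in\mathbb Z^S}g_{\mathbf v}e^{i\mathbf v\cdot\boldsymbol\alpha}$ as a Fourier series. In the integral defining $g_{\mathbf v}$, move each $\alpha_j$ to $\alpha_j-ih\operatorname{sign}(v_j)$. This gives

$$\|g_{\mathbf v}\|_{L^1}\le3\exp(-h\|\mathbf v\|_1). \tag{5}$$

Suppose for now that $\theta_b=un/q$ is uniform on $H$. Then $\alpha_j=2\pi(f_j/p_j-\omega_ju/q)$. Averaging over $u$, the segment has density

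$$\bar G_{\mathbf f}=\sum_{\mathbf v:\ \sum v_j\omega_j\equiv0\ (q)}g_{\mathbf v}\;e\Big(\sum_{j\in S}v_jf_j/p_j\Big).$$

Let $V=q/(L(2r^2)^t)$. By Lemma 5, the terms with $\|\mathbf v\|_1<V$ do not depend on $\mathbf f$. Using Inequality (5) and $\sum_{z\in\mathbb Z}e^{-h|z|/2}\le5/h$, we obtain

$$\|\bar G_{\mathbf f}-\bar G_{\mathbf 0}\|_{L^1}\le6\sum_{\|\mathbf v\|_1\ge V}e^{-h\|\mathbf v\|_1}\le6\,e^{-hV/2}(5/h)^t. \tag{6}$$

To make $\theta_b$ uniform on $\mathbb Z_n$, multiply the samples by the phases of a further independent uniform shift. This preserves the law of the noise and does not depend on $\mathbf f$. Inequality (6) therefore continues to hold.

Condition 3 gives $hV/2\ge(\sigma/4)\log^4k$, $M\le k$ and $t\le\log k$. The first segment is pure noise, and the segments are independent given $\mathbf f$. Thus the laws of all the data under $\mathbf f$ and under $\mathbf 0$ differ in total variation by at most

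$$3B\,(10k/\sigma)^{\log k}\exp\big(-(\sigma/4)\log^4k\big)=o(1).$$

At a cost of $o(1)$ in probability, we may therefore assume that $\hat{\mathbf x}$ is independent of $\mathbf f$.

Condition on $\hat{\mathbf x}$. The zero vector fails, so let $\mathbf z=\hat{\mathbf x}/\|\hat{\mathbf x}\|_2$. Success requires that, for some $\theta$,

$$|\langle\mathbf x_{\mathbf f},T_\theta\mathbf z\rangle|^2>1-D. \tag{7}$$

In that case $T_\theta\mathbf z$ has energy greater than $1-D$ on $H$. At most $1/(1-D)$ cosets of $H$ carry that much of the energy of $\mathbf z$. Hence at most $k/(1-D)$ values of $\theta$ qualify.

For each such $\theta$, the inner product has the form $r^{-1/2}\sum_jb_je(f_j/p_j)$ with $\sum_j|b_j|^2\le1$. Its terms are independent and centered. Hoeffding's inequality, applied to the real and imaginary parts, bounds the probability of (7) by $4\exp(-(1-D)r/4)$. Since $r\ge\log^2k$, the union bound tends to zero. ∎

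It remains to choose parameters that meet the conditions of Lemma 6 with probability $1-o(1)$. In both proofs below, the signal and the motion are independent of the realized pattern. Their average error probability is therefore a lower bound on $p_{err}$.

### B. Proof of Theorem 1

*Lemma 7:* (Burgess [12]) For every $\eta>0$, every $L\ge1$ and every primitive Dirichlet character $\chi$ modulo $q>2$,

$$\Big|\sum_{c\le L}\chi(c)\Big|\le C_\eta\,L^{1/2}q^{3/16+\eta}.$$

When $q$ is a power of two, each non-principal character modulo $q$ coincides with a primitive character modulo a divisor of $q$. The bound then holds for all non-principal characters.

Condition on the sampling pattern, and set

$$M=k^{1/12},\qquad L=\lfloor k^{11/24-\epsilon/2}\rfloor,\qquad t=\Big\lfloor\frac{\epsilon\log k}{4\log(2r^2)}\Big\rfloor,\qquad\delta=\frac1r(2r^2)^{-8/\epsilon}.$$

Then $\sqrt{kM}\,L(2r^2)^t\le k^{1-\epsilon/4}$ and $B\le k^{13/12}$, so Condition 3 holds for large $k$.

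Draw $a$ uniformly from the group $U$ of odd residues modulo $q$. Independently, draw each $c_j$ uniformly from the odd integers in $[1,L]$. We bound the probabilities of four events.

- $E_1$: *The parameters are not admissible.* This has probability at most $\sum_j2/p_j\le2/r$.

- $E_2$: *More than $M$ samples lie on the combs.* Each $\omega_j$ is uniform on $U$, so the expected number of such samples is at most $2rm/q\le4rk^{1/12-\epsilon}$. Markov's inequality gives $\mathbb P(E_2)\le4rk^{-\epsilon}$.

For the other two events, let $\Omega_b\subseteq U$ be the set of odd residues modulo $q$ sampled by segment $b$. Its density in $U$ satisfies $\rho_b\le4s/k$. Since $1/\delta=O((\log k)^{2+32/\epsilon})$, the hypotheses give, for large $k$,

$$\rho_b\le\delta/2\qquad\text{and}\qquad\sum_b\rho_b\le4k^{1/12-\epsilon}.$$

For $u\in U$, let $\phi_b(u)=\mathbb P(uc_1\in\Omega_b)$. The mean of $\phi_b$ over $U$ is $\rho_b$. Expand the indicator of $\Omega_b$ in the characters of $U$. Averaging over $c_1$ multiplies the coefficient of $\chi$ by $\mathbb E\chi(c_1)$. By Parseval's identity and Lemma 7 with $\eta=\epsilon/8$,

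$$\operatorname{Var}(\phi_b)\le\rho_b\max_{\chi\ne1}|\mathbb E\chi(c_1)|^2=O\Big(\rho_b\,\frac{q^{3/8+\epsilon/4}}{L}\Big)=O\big(\rho_b\,k^{-1/12+3\epsilon/4}\big). \tag{8}$$

- $E_3$: *$\phi_b(ap_j^{-1})>\delta$ for some $b$ and $j$.* By Chebyshev's inequality and Eq. (8),

$$\mathbb P(E_3)\le\frac{4r}{\delta^2}\sum_b\operatorname{Var}(\phi_b)=O\big(r\delta^{-2}k^{-\epsilon/4}\big)=o(1).$$

- $E_4$: *The first segment meets a comb, or some segment meets more than $t$ combs.* Fix any $a$ for which $E_3$ does not occur. For each $b$, the events $\{\omega_j\in\Omega_b\}$ are then independent over $j$, and each has probability at most $\delta$. Since $(2r^2)^{t+1}\ge k^{\epsilon/4}$, the conditional probability of $E_4$ is at most

$$r\delta+B(r\delta)^{t+1}\le r\delta+Bk^{-2}=o(1).$$

Outside these four events, Lemma 6 applies. All the bounds are uniform over the pattern, so $p_{err}\to1$. ∎

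### C. Proof of Theorem 2

Take $L=1$, so that all $c_j=1$, and let

$$M=t=\Big\lfloor\frac{\log k}{3\log(2r^2)}\Big\rfloor.$$

The parameters are admissible. Since $(2r^2)^t\le k^{1/3}$ and $B\le k^{\log k}$, Condition 3 holds for large $k$.

Let $\Gamma$ be the union of the combs. The average of $\nu(\Gamma)$ over odd $a$ is at most $2r/q\le4r/k$. Fix an $a$ with $\nu(\Gamma)\le4r/k$. Because $s\le k/\log^5k$, for large $k$ we have

$$s\,\nu(\Gamma)\le4rs/k\le(s/k)^{1/2}.$$

In either form of random sampling, any $i$ specified samples all lie in $\Gamma$ with probability at most $\nu(\Gamma)^i$. The first segment therefore meets $\Gamma$ with probability $o(1)$.

For large $k$ we also have $t+1\ge\log k/(13\log\log k)$. So the probability that some segment has more than $t$ samples in $\Gamma$ is at most

$$B\big(s\,\nu(\Gamma)\big)^{t+1}\le B\,(s/k)^{\log k/(26\log\log k)}=o(1).$$

Thus Conditions 1 and 2 hold with probability $1-o(1)$, and Lemma 6 completes the proof. ∎

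### D. Extension to Images

Consider $N\times N$ images with two-dimensional translations, where $N$ is a power of two. If $k\le N$, place the signals of Eq. (4) on one row. Their spectra depend on only one frequency coordinate, so Theorems 1 and 2 hold with the same proofs.

Theorem 2 also holds for $N<k\le N^{2-\epsilon}$, with $50/\epsilon$ in place of $30$. Take $q=N$, let $q'$ be the largest power of two not exceeding $k/N$, and let $H=\mathbb Z_N\times(N/q')\mathbb Z_N$. Let $\mathbf u_j$ be the normalized character of $H$ with frequency $(\omega_j,a')$, where $a'\in\mathbb Z_{q'}$.

Since $|H|\le k$, the proof of Lemma 6 applies with the average taken over shifts in the first coordinate. Averaging over $(a,a')$ again gives a choice with $\nu(\Gamma)\le4r/k$. Finally, $N/\sqrt k\ge k^{\epsilon/4}$, so Condition 3 holds with $M=t=\lfloor\epsilon\log k/(5\log(2r^2))\rfloor$.

## IV. Decoder and Proof of the Feedback Result

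### A. Navigator-Based Decoder

The converses rely on the pattern being unable to find the combs. However, Fourier magnitudes are unaffected by translation, so a first stage can locate the spectral energy.

Let $\gamma=\min\{1,D/(6000C_1)\}$ and $J=\lceil32\gamma^{-2}\log n\rceil$. Repeat each sample $\lceil\sigma^2/\gamma\rceil$ times within its segment and average the results. This costs a constant factor, so we may assume that $\sigma^2\le\gamma$.

If $C$ is large enough, we may then also assume that $s\ge2J$, that the first stage has at least $4kJ$ samples, and that the second stage has at least $2m_0$ samples. Write $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=1$.

1. *Selection.* In the first stage, sample $4kJ$ independent uniform frequencies. Accept each with probability $\min\{1,|y|^2/k\}$, where $y$ is its measured value. The first $J$ accepted frequencies $\xi_1,\dots,\xi_J$ are the navigators. If fewer are accepted, declare an error.

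2. *Acquisition.* Each second-stage segment measures the navigators and $s-J$ fresh independent uniform frequencies. Keep the first $m_0$ fresh samples and the segments that contain them. Call the first of these segments $b_0$.

3. *Registration.* Let $\psi_{b,i}$ be the value of $\operatorname{sgn}$ at the $i$-th navigator sample of segment $b$. Choose $\hat\theta_b\in\mathbb Z_n$ to minimize
$$\sum_{i=1}^J\big|\psi_{b,i}-e(-\xi_i\hat\theta_b/n)\,\psi_{b_0,i}\big|^2.$$

4. *Reconstruction.* Multiply each fresh sample of segment $b$, at frequency $\omega$, by $e(\omega\hat\theta_b/n)$. Apply the $\ell_1$ decoder of Lemma 4 with $\eta=5000\gamma$.

Each step takes polynomial time.

### B. Proof of Theorem 3

We first find the distribution of the navigators. For $Z\sim\mathcal N_C(0,\sigma^2)$, let

$$w(\omega)=\mathbb E\min\{k,|X(\omega)+Z|^2\}.$$

Whatever the motion, a sampled frequency $\omega$ is accepted with probability $w(\omega)/k$. We have $|X(\omega)|^2\le k$, and $|X(\omega)+Z|\ge|X(\omega)|$ with probability at least $1/2$. Hence

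$$\tfrac12|X(\omega)|^2\le w(\omega)\le|X(\omega)|^2+\gamma.$$

The mean of $w$ thus lies in $[1/2,2]$. At least $2J$ acceptances are expected, and by the Chernoff bound at least $J$ occur with probability at least $1-e^{-J/4}$. Given this event, the navigators are independent with law $\nu$ proportional to $w$. Therefore

$$\frac{|X(\omega)|^2}{4n}\le\nu(\omega)\le\frac{2(|X(\omega)|^2+\gamma)}{n}. \tag{9}$$

Next we analyze the registration. Let $\psi^0_{b,i}=e(-\xi_i\theta_b/n)\operatorname{sgn}X(\xi_i)$. We use the inequality $|\operatorname{sgn}(z+z')-\operatorname{sgn}z|\le2\min\{1,|z'|/|z|\}$. With the upper bound in (9), it gives

$$\mathbb E|\psi_{b,i}-\psi^0_{b,i}|^2\le4\sum_\omega\nu(\omega)\min\{1,\gamma/|X(\omega)|^2\}\le16\gamma.$$

The lower bound in (9) and Parseval's identity give, for every $\Delta\in\mathbb Z_n$,

$$\mathbb E|1-e(\xi_i\Delta/n)|^2\ge\tfrac14\|\mathbf x-T_\Delta\mathbf x\|_2^2.$$

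Both kinds of random variables lie in $[0,4]$ and are independent over $i$. By Hoeffding's inequality, each of the following fails with probability at most $\exp(-J\gamma^2/8)\le n^{-4}$:

$$\frac1J\sum_i|\psi_{b,i}-\psi^0_{b,i}|^2\le17\gamma, \tag{10}$$

$$\frac1J\sum_i|1-e(\xi_i\Delta/n)|^2\ge\tfrac14\|\mathbf x-T_\Delta\mathbf x\|_2^2-\gamma. \tag{11}$$

For large $k$, at most $m_0\le n^2$ segments are kept. So with probability $1-o(1)$, Inequalities (10) and (11) hold for all kept $b$ and all $\Delta$.

By (10), the true relative shift $\theta_b-\theta_{b_0}$ has root-mean-square mismatch at most $2\sqrt{17\gamma}$ in Step 3. The same is then true of the minimizer $\hat\theta_b$. Put $\Delta_b=\theta_b-\theta_{b_0}-\hat\theta_b$. A second use of (10) and the triangle inequality gives

$$\frac1J\sum_i|1-e(\xi_i\Delta_b/n)|^2\le(4\sqrt{17\gamma})^2=272\gamma.$$

By (11), it follows that

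$$\|\mathbf x-T_{\Delta_b}\mathbf x\|_2^2\le1092\gamma. \tag{12}$$

Finally, condition on the navigators and their measured values. The fresh frequencies remain independent and uniform. Apart from noise, a corrected sample at $\omega$ differs from the corresponding sample of $T_{\theta_{b_0}}\mathbf x$ by an error of squared modulus

$$|X(\omega)|^2\,|1-e(\omega\Delta_b/n)|^2.$$

These squared errors are independent and lie in $[0,4k]$. By (12), each has mean at most $1092\gamma$. Since $m_0/k\to\infty$, the Chernoff bound shows that their average is at most $2184\gamma$ with probability $1-o(1)$.

The mean squared noise is at most $2\gamma$ with probability $1-o(1)$. The total mean squared error is therefore at most $2(2184+2)\gamma<5000\gamma$. Lemma 4 now gives

$$d(\mathbf x,\hat{\mathbf x})\le\|T_{\theta_{b_0}}\mathbf x-\hat{\mathbf x}\|_2^2\le5000C_1\gamma<D. \qquad∎$$

## V. Conclusions

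We asked whether short segments with unknown translations can be pooled at finite SNR. Gaussian segments of logarithmic length can be. Fourier segments chosen in advance must be nearly long enough to be decoded alone. We proved this for all patterns with at most $k^{13/12-\epsilon}$ samples, and for random patterns with any polynomial number of samples. One round of feedback makes logarithmic segments sufficient again. Under unknown motion, Gaussian and Fourier sensing can therefore differ by a polynomial factor, and so can adaptive and non-adaptive Fourier sensing.

The converses are asymptotic and concern worst-case complex signals of dyadic length. They make no claim about typical images, and we have not optimized the logarithmic factors. The exponent $13/12$ comes from Lemma 7, and we do not claim that it is sharp. The performance of the best non-adaptive pattern beyond that range at fixed SNR, and the extension to rotations, are not settled here.
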